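# The Greediest Backup That Always Converges: Modified Retrace for Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified Retrace (MRetrace) stabilizes off-policy learning by shrinking the discount wherever the target policy departs from the behavior policy. In control, the target depends on the current values, and therefore so does the discount. We ask which ways of trading discount for greediness converge with all linear features, and whether one of them is best. Greedy MRetrace can oscillate forever in a four-state lookup table, for every positive discount factor and every non-uniform behavior. We then settle the question for general nonlinear backups. A backup that contracts in the maximum norm converges for all MDPs and all linear features if and only if it is 1-Lipschitz in the $L^2$ norm of the behavior policy. Among these backups, those that do not exceed the positive part of the Q-learning backup have a pointwise greatest element. It is a form of MRetrace in which the root mean square of the importance ratio replaces its maximum. For nonnegative rewards, a slightly more damped version competes with every policy within $\chi^2$-divergence $1-\gamma$ of the behavior, up to $6/(1-\gamma)$ times the approximation error of a single function.

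## 1 IMPORTANCE OF THE LIPSCHITZ CONSTANT

For a fixed target policy $\pi$, linear temporal difference (TD) learning converges when its key matrix is positive definite. X. Chen et al. [2023] secure this property for every feature map by multiplying the discount by $x(s)=\min_a \mu(a|s)/\pi(a|s)$, where $\mu$ is the behavior policy. They also apply the resulting algorithm, MRetrace, to control. There $\pi$ and $x$ change with the weights, so no single matrix describes the update. The relevant object is the *backup* $g$, which turns the vector $q$ of next action values into a bootstrap target.

Earlier guarantees for linear control with a fixed behavior follow three approaches. The first restricts the instance. Melo et al. [2008] and Z. Chen et al. [2022] compare second moments of the features under greedy and behavior actions. Lim and Lee [2025] use diagonal dominance, and Lee and Lim [2026] use switching systems. The second approach adds machinery, such as regularized target networks [Zhang et al., 2021] or multi-step lookahead [Carvalho et al., 2023].

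The third approach restricts the backup and allows all features. Tsitsiklis and Van Roy [1999] treated optimal stopping in this way. Tamar et al. [2014] and Köse and Ruszczyński [2021] treated robust and risk-averse backups under pointwise bounds on density ratios. Melo et al. [2008] suggested maximizing over a neighborhood of the behavior policy, and their corrected 2026 version leaves the convergence of that variant unproved. These works give sufficient conditions. To our knowledge, none determines the class of convergent backups or finds a best one.

**Our contributions:** We show that the class is determined by one number,

$$L(g)=\sup_{q\ne q'}\frac{|g(q)-g(q')|}{\|q-q'\|_\mu},\qquad \|q\|_\mu^2=\sum_a\mu(a)q(a)^2. \tag{1}$$

A maximum-norm contraction always converges exactly when $L(g)\le1$ (see Table 1). Sufficiency adapts the argument of Tsitsiklis and Van Roy [1999]. The main work is necessity, which assumes no convexity, monotonicity or smoothness. The characterization then yields an optimal algorithm, RMS-MRetrace, with a policy guarantee that needs neither Bellman completeness nor a concentrability coefficient.

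Table 1: Exact conditions for convergence with all MDPs and linear features. Here $\mu_{\min}=\min_a\mu(a)$ and $a^*$ is the greedy action.

| Name | backup $g(q)$ | always converges iff |
|---|---|---|
| Q-learning | $\gamma\max_a q(a)$ | $\gamma^2\le\mu_{\min}$ |
| Clipped Q-learning, any $B>0$ | $\gamma\,\mathrm{clip}_{[0,B]}(\max_a q(a))$ | $\gamma^2\le\mu_{\min}$ |
| Soft Q-learning, any $\tau>0$ | $\gamma\tau\log\sum_a\mu(a)e^{q(a)/\tau}$ | $\gamma^2\le\mu_{\min}$ |
| Restricted maximum | $\gamma\sup_{\pi\in\mathcal P}\pi^\top q$ | $\gamma^2\sum_a\pi(a)^2/\mu(a)\le1$ on $\mathcal P$ |
| Greedy MRetrace | $\gamma\mu(a^*)q(a^*)$ | $\mu$ is uniform |
| RMS-MRetrace, $\gamma\le\beta\le1$ | $\min_{\lambda\ge0}\{\gamma\lambda+\beta\lVert(q-\lambda)_+\rVert_\mu\}$ | no condition |

Section 2 sets notation and shows how greedy MRetrace fails. Section 3 derives RMS-MRetrace and describes its solution. Section 4 proves the characterization and optimality. Section 5 works out examples.

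## 2 NOTATION AND BACKGROUND

Let $\langle S,A,R,T,\gamma\rangle$ be a finite Markov decision process (MDP) with $0<\gamma<1$ and expected rewards $r(s,a)$. Write $Q^\pi$ and $Q^*$ for the action values of $\pi$ and the optimal action values. The approximation is $Q_\theta(s,a)=\theta^\top\phi(s,a)$, or $Q_\theta=\Phi\theta$. Three assumptions apply to all learning results.

**Assumption 2.1.** *The behavior policy is fixed, $\mu(a|s)>0$ for all $s,a$, and its state chain is irreducible and aperiodic, with stationary distribution $d_\mu$.*

**Assumption 2.2.** *The columns of $\Phi$ are linearly independent.*

**Assumption 2.3.** *The step sizes are deterministic, lie in $(0,1]$, and satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

Put $d(s,a)=d_\mu(s)\mu(a|s)$ and $\mathbf D=\mathrm{diag}(d)$. Let $\|\cdot\|_d$ be the $d$-weighted norm, $\Pi$ the corresponding projection onto the range of $\Phi$, and $|\cdot|$ the Euclidean norm. When one state is under discussion, $\mu$ and $\pi$ denote distributions on $A$, and $\rho=\pi/\mu$.

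A *backup* is any function $g:\mathbb R^A\to\mathbb R$. It is a *maximum-norm contraction* if $|g(q)-g(q')|\le\kappa\|q-q'\|_\infty$ for some $\kappa<1$. Each state may have its own backup, in which case (1) is computed with that state's behavior distribution. We suppress this dependence and study

$$\theta_{t+1}=\theta_t+\alpha_t\big(r_{t+1}+g(Q_{\theta_t}(s_t',\cdot))-Q_{\theta_t}(s_t,a_t)\big)\phi(s_t,a_t). \tag{2}$$

Unless stated otherwise, the transitions are independent, with $(s_t,a_t)\sim d$ and $s'_t\sim T(s_t,a_t,\cdot)$. The Bellman operator and the expected update are

$$\mathcal T_gQ(s,a)=r(s,a)+\sum_{s'}T(s,a,s')g(Q(s',\cdot)),\qquad h(\theta)=\Phi^\top\mathbf D(\mathcal T_gQ_\theta-Q_\theta).$$

A *TD fixed point* is a zero of $h$, or equivalently a solution of $Q_\theta=\Pi\mathcal T_gQ_\theta$.

We use two elementary facts.

* **(F1)** If $\mathcal T$ is a monotone maximum-norm contraction and $Q\le\mathcal TQ$, then $Q$ is at most the fixed point of $\mathcal T$. This follows by iteration.
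* **(F2)** Let $Z_t$ be adapted to the history $\mathcal F_t$, with $|Z_{t+1}-Z_t|\le C\alpha_t(1+|\theta_t|)$. Then $Z_t-\sum_{k<t}\mathbb E[Z_{k+1}-Z_k\mid\mathcal F_k]$ converges almost surely on the event that $\theta_t$ is bounded. Indeed, this martingale is bounded in $L^2$ when stopped at the exit of $\theta_t$ from a ball.

### 2.1 4-STATE COUNTEREXAMPLE

The MRetrace backup is $\gamma x\,\pi^\top q$ with $x=1/\max_a\rho(a)$. For the greedy target, with ties broken toward the lowest index, it equals $\gamma\mu(a^*)q(a^*)$. The control update of X. Chen et al. [2023] also carries an outer factor $\rho_t$, which they describe as removable for action values. We omit it, since with a greedy target it would suppress every update of a non-greedy action.

Take any $\gamma$ and any non-uniform $\mu$, used at every state. Label the actions so that $p=\mu(1)>p'=\mu(2)$, and put $\eta=\gamma(p-p')/2$. There is a hub $o$ and three states $i\in\mathbb Z/3\mathbb Z$.

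* Action 1 always leads to $o$ and pays $1-\gamma p$.
* Action 2 leads from $i$ to $i+1$ and pays $1-\gamma p+\eta$. From $o$ it leads to a uniformly random $i$ and pays 0.
* Any further action leads to $o$ and pays 0.

Use a lookup table and write $y_i=Q(i,2)-1$. Start from $Q(\cdot,1)=1$ and $y=(\eta,\eta,-\eta)$, with all remaining entries zero.

### 2.2 OSCILLATION OF GREEDY MRETRACE

**Proposition 2.4.** *In this example, for any step sizes satisfying Assumption 2.3, greedy MRetrace almost surely fails to converge.*

*Proof.* By induction, $Q(\cdot,1)=1$, $|y_i|\le\eta$, and the remaining entries lie in $[0,\gamma p]$. Indeed, under these conditions the backup equals $\gamma p$ at $o$ and at every $i$ with $y_i\le0$. At the other states it equals $\gamma p'(1+y_i)\le\gamma p$. An update of $(i,2)$ therefore moves $y_i$ a fraction $\alpha_t$ of the way toward

$$\tau(y_{i+1})=\begin{cases}\eta,&y_{i+1}\le0,\\-\eta+\gamma p'y_{i+1}\in[-\eta,0),&y_{i+1}>0.\end{cases}$$

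Call $i$ *high* if $y_i>0$ and *low* otherwise. Call it *unsettled* if it has the same type as $i+1$. Only an unsettled state can change type, and afterwards it differs from its successor. So the three types never all agree, and exactly one state is unsettled at every time.

Suppose $y$ converges to $y^*$. If $y^*_{i+1}\ne0$, then $\tau$ is continuous there, and (F2) with $\sum_t\alpha_t=\infty$ gives $y_i^*=\tau(y_{i+1}^*)$. This number is nonzero and has the sign opposite to $y_{i+1}^*$. Signs cannot alternate around a cycle of length three, so $y^*=0$.

Eventually, then, all $|y_i|\le\eta/6$. Updating a settled state increases $\sum_i|y_i|$ by at least $4\eta\alpha_t/6$. Updating the unsettled state decreases it by at most $7\eta\alpha_t/6$. By symmetry each pair $(i,2)$ has the same probability $c>0$, so the conditional mean increment is at least $c\eta\alpha_t/6$. By (F2), $\sum_i|y_i|\to\infty$, a contradiction. □

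This is consistent with the convergence theorem of X. Chen et al. [2023], in which the target is fixed.

MRetrace has a second limitation, however its target is chosen. Since $x\pi\le\mu$, its backup is at most $\gamma\sum_a\mu(a)q(a)_+$. For nonnegative rewards the latter backup has fixed point $Q^\mu$. By (F1), every tabular MRetrace solution satisfies $Q\le Q^\mu$. Its values can never show that a policy improves on the behavior.

## 3 RMS-MRETRACE ALGORITHM

We make two changes. The discount is reduced less, and the target is chosen with that reduction taken into account.

### 3.1 ROOT-MEAN-SQUARE DAMPING

For a parameter $\beta\in[\gamma,1]$, define

$$x_\beta(\pi)=\min\Big\{1,\frac{\beta}{\gamma\|\rho\|_\mu}\Big\},\qquad g_\beta(q)=\max\Big\{0,\ \max_\pi\gamma x_\beta(\pi)\,\pi^\top q\Big\}. \tag{3}$$

RMS-MRetrace is (2) with $g=g_\beta$. Since $1\le\|\rho\|_\mu^2\le\max_a\rho(a)$, its factor satisfies $x_\beta\ge\sqrt x$. An equivalent form of (3) is

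$$g_\beta(q)=\max_{w\in W_\beta}w^\top q,\qquad W_\beta=\Big\{w\ge0:\ \sum_aw(a)\le\gamma,\ \|w/\mu\|_\mu\le\beta\Big\}. \tag{4}$$

Call a backup *conservative* if $g(q)\le\gamma\max\{0,\max_aq(a)\}$ for all $q$. Every backup $\gamma x\,\pi^\top q$ with $x\in[0,1]$ is conservative, however $x$ and $\pi$ depend on $q$.

**Lemma 3.1.** *The backup $g_\beta$ is monotone, conservative and a maximum-norm contraction, with $L(g_\beta)\le\beta$. Moreover,*

$$g_\beta(q)=\min_{\lambda\ge0}\big\{\gamma\lambda+\beta\|(q-\lambda)_+\|_\mu\big\}, \tag{5}$$

*and every conservative $g$ with $L(g)\le\beta$ satisfies $g\le g_\beta$.*

*Proof.* The first claims follow from (4) and the Cauchy–Schwarz inequality. Next, dualize the constraint $\sum_aw(a)\le\gamma$, which $w=0$ satisfies strictly:

$$g_\beta(q)=\min_{\lambda\ge0}\Big\{\gamma\lambda+\max_{w\ge0,\ \|w/\mu\|_\mu\le\beta}w^\top(q-\lambda)\Big\}.$$

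The inner maximum is $\beta\|(q-\lambda)_+\|_\mu$, which gives (5). Finally, for $g$ as in the statement and any $\lambda\ge0$,

$$g(q)\le g(\min\{q,\lambda\})+\beta\|(q-\lambda)_+\|_\mu\le\gamma\lambda+\beta\|(q-\lambda)_+\|_\mu.\qquad\square$$

One backup thus costs a scalar convex minimization. If the minimizer $\lambda$ is below $\max_aq(a)$, the maximizing target is $\pi\propto\mu\,(q-\lambda)_+$. Otherwise, either $q\le0$ and $w=0$ is optimal, or $\mu$ conditioned on the greedy actions is optimal. For $\beta=\gamma$ the constraint on $\sum_a w(a)$ is redundant, and $g_\gamma(q)=\gamma\|q_+\|_\mu$.

These ingredients have appeared in other roles. The last step of the proof is the Lipschitz envelope construction of McShane [1934]. Formula (5) is a variant of the higher-moment risk measure of Krokhmal [2007]. Power-mean backups are used in tree search [Dam et al., 2020], and policies of the form $\mu(q-\lambda)_+$ arise from $\chi^2$ regularization [Xu et al., 2023].

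### 3.2 THE FIXED POINT AND ITS POLICY

**Lemma 3.2.** *If $L(g)\le\beta$ at every state, then $\|\mathcal T_gQ-\mathcal T_gQ'\|_d\le\beta\|Q-Q'\|_d$.*

*Proof.* By Jensen's inequality and stationarity, the square of the left side is at most $\sum_sd_\mu(s)|g(Q(s,\cdot))-g(Q'(s,\cdot))|^2$. Apply (1) at each state. □

Write $\mathcal T_\beta=\mathcal T_{g_\beta}$, and let $Q_\beta$ be its fixed point. Let $Q_\beta^\pi$ be the action value of $\pi$ when the discount on entering $s$ is $\gamma x_\beta(\pi(\cdot|s))$.

Theorem 4.2 below shows that RMS-MRetrace has a unique TD fixed point. Let $\hat Q$ be its value function, and let $\hat w_s$ attain (4) at $q=\hat Q(s,\cdot)$. Define $\hat\pi(\cdot|s)$ by normalizing $\hat w_s$, using the behavior policy if $\hat w_s=0$.

**Theorem 3.3.** *(Quality of the solution). Suppose $r\ge0$. Then*

$$Q^\mu\le Q_\beta=\max_\pi Q^\pi_\beta\le Q^*.$$

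*If also $\beta<1$, then with $\varepsilon=\min_\theta\|Q_\theta-Q_\beta\|_d$,*

$$\|\hat Q-Q_\beta\|_d\le\frac{\varepsilon}{\sqrt{1-\beta^2}},\qquad\|(Q_\beta-Q^{\hat\pi})_+\|_d\le\frac{3\varepsilon}{1-\beta}. \tag{6}$$

*Proof.* By (F1), $Q_\beta^\pi\le Q_\beta$ for all $\pi$. Since $x_\beta(\mu)=1$, this includes $0\le Q^\mu\le Q_\beta$. A policy attaining the inner maximum of (3) at every $Q_\beta(s,\cdot)$ has $Q^\pi_\beta=Q_\beta$. Conservativeness and (F1) give $Q_\beta\le Q^*$.

Put $e=\hat Q-Q_\beta$ and $e'=\mathcal T_\beta\hat Q-Q_\beta$. Lemma 3.2 gives $\|e'\|_d\le\beta\|e\|_d$. The decomposition $e=\Pi e'-(\mathbf I-\Pi)Q_\beta$ is orthogonal, so

$$\|e\|_d^2=\|\Pi e'\|_d^2+\varepsilon^2.$$

This proves the first bound. It also gives $\|(\mathbf I-\Pi)e'\|_d^2=\|e'\|_d^2-\|e\|_d^2+\varepsilon^2\le\varepsilon^2$. Hence

$$\|\mathcal T_\beta\hat Q-\hat Q\|_d=\|(\mathbf I-\Pi)(Q_\beta+e')\|_d\le2\varepsilon.$$

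Let $\hat{\mathbf P}$ be the matrix on state-action pairs with entries $T(s,a,s')\hat w_{s'}(a')$. Lemma 3.2, applied to the linear backups $\hat w_s^\top q$, gives $\|\hat{\mathbf P}\|_d\le\beta$. Since $r\ge0$ and $0\le\hat w_s\le\gamma\hat\pi(\cdot|s)$, the function $\tilde Q=(\mathbf I-\hat{\mathbf P})^{-1}r$ is at most $Q^{\hat\pi}$. Also,

$$\tilde Q-\hat Q=(\mathbf I-\hat{\mathbf P})^{-1}(\mathcal T_\beta\hat Q-\hat Q).$$

Therefore $\|Q_\beta-\tilde Q\|_d\le\varepsilon/\sqrt{1-\beta^2}+2\varepsilon/(1-\beta)\le3\varepsilon/(1-\beta)$. □

Bounds of this type for optimal stopping are due to Tsitsiklis and Van Roy [1999] and Van Roy [2010].

As an illustration, take $\beta=\sqrt\gamma$. Any $\pi$ with $\chi^2(\pi\|\mu)=\|\rho\|_\mu^2-1\le(1-\gamma)/\gamma$ at every state is undamped, so

$$\|(Q^\pi-Q^{\hat\pi})_+\|_d\le\frac{6\varepsilon}{1-\gamma}.$$

Every other policy obeys the same bound with $Q^\pi_\beta$ in place of $Q^\pi$.

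## 4 CONVERGENCE

Fix a positive distribution $\mu$ on $A$. A *$\mu$-instance* is an MDP and feature matrix satisfying Assumptions 2.1 and 2.2, with nonnegative rewards and behavior $\mu$ at every state.

**Definition 4.1.** *A backup $g$ is* safe for $\mu$ *if, when it is used at every state, each $\mu$-instance has exactly one TD fixed point, and (2) converges to it almost surely for every initial vector and all step sizes satisfying Assumption 2.3.*

Our counterexamples lie within this narrow class of instances. The positive result allows arbitrary rewards and state-dependent behavior.

### 4.1 SUFFICIENCY

**Theorem 4.2.** *(Convergence with all linear features). Suppose that at every state the backup is a maximum-norm contraction with $L(g)\le1$. Then there is exactly one TD fixed point $\theta^*$, and $\theta_t\to\theta^*$ almost surely. For nonincreasing step sizes, this also holds along a single behavior trajectory.*

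*Proof.* Put $e=Q_\theta-Q_{\theta'}$ and $e'=\mathcal T_gQ_\theta-\mathcal T_gQ_{\theta'}$. We have $\|e'\|_d\le\|e\|_d$ by Lemma 3.2, and $\|e'\|_\infty\le\kappa\|e\|_\infty$ for some $\kappa<1$. Thus

$$2\langle e,e-e'\rangle_d=\|e\|_d^2-\|e'\|_d^2+\|e-e'\|_d^2\ge(1-\kappa)^2\|e\|_\infty^2\min_{s,a}d(s,a).$$

By Assumption 2.2, there is $c>0$ with

$$(\theta-\theta')^\top(h(\theta)-h(\theta'))\le-c|\theta-\theta'|^2. \tag{7}$$

As $h$ is Lipschitz, $\theta\mapsto\theta+\alpha h(\theta)$ is a contraction for small $\alpha>0$. So $h$ has exactly one zero $\theta^*$.

We use the theorem of Robbins and Siegmund [1971]. It states that if $Y_t,Z_t\ge0$ are adapted, $b_t\ge0$ is summable, and $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+b_t)Y_t-Z_t$, then almost surely $Y_t$ converges and $\sum_tZ_t<\infty$.

Let $\Delta_t=\theta_t-\theta^*$ and $Y_t=1+|\Delta_t|^2$. By (7) and the linear growth of the update, the hypothesis holds with $b_t=C\alpha_t^2$ and $Z_t=2c\alpha_t|\Delta_t|^2$. So $|\Delta_t|$ converges, and $\sum_t\alpha_t=\infty$ forces the limit to be zero.

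Along a trajectory, $X_t=(s_t,a_t,s_{t+1})$ is a finite irreducible chain with some kernel $\mathbf P$. Let $U(\theta,X)$ be the update direction. The Poisson equation $\hat U-\mathbf P\hat U=U-h$ has a solution that is a fixed linear image of $U(\theta,\cdot)$, and hence is Lipschitz in $\theta$. Now take

$$Y_t=1+|\Delta_t|^2+2\alpha_t\Delta_t^\top\hat U(\theta_t,X_t)=(1+O(\alpha_t))(1+|\Delta_t|^2).$$

Conditioning on $X_0,\dots,X_t$ and using the Poisson equation gives

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+2\alpha_t\Delta_t^\top h(\theta_t)+C(\alpha_t^2+\alpha_t-\alpha_{t+1})(1+|\Delta_t|^2).$$

The preceding argument therefore applies from some deterministic time on. □

### 4.2 NECESSITY

Both counterexamples are assembled from three parts.

**Hub.** The hub has zero features and zero reward. Under every action it moves uniformly to itself or to one of several entry states. Each entry state is an anchor or the root of a tree.

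**Trees.** Fix a depth $n$ and a vector $v$ with $\|v\|_\mu=1$. The states of a tree are the action words $\sigma$ of length $0\le|\sigma|\le n$. Action $a$ leads from $\sigma$ to $\sigma a$, or to the hub if $|\sigma|=n$. Rewards are zero. Put $\mu_\sigma=\prod_i\mu(\sigma_i)$ and $f_\sigma=\prod_iv(\sigma_i)$. Then

$$\sum_{|\sigma|=k}\mu_\sigma f_\sigma^2=1\quad\text{for every }k. \tag{8}$$

**Anchors.** An anchor has the same feature vector and reward under every action, and returns to the hub.

The chain is irreducible and aperiodic. All entry states have the same stationary mass, and a word $\sigma$ has $\mu_\sigma$ times that mass. We drop this common positive factor from $h$.

Two anchors with features $\pm b$ and rewards $r_\pm\ge0$ contribute $(r_+-r_-)b-2bb^\top\theta$ to $h$, because the terms in $g(0)$ cancel. Anchors can therefore add any term $b_0-\mathbf C\theta$, where $\mathbf C$ is symmetric positive semidefinite and $b_0$ lies in its range.

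**Theorem 4.3.** *(Two fixed points). Let $g$ be any function with $L(g)>1$, possibly infinite. Then some $\mu$-instance with two features has two distinct TD fixed points.*

*Proof.* Choose $q$, a vector $v$ with $\|v\|_\mu=1$, and numbers $\xi>0$ and $\ell>1$ with $g(q+\xi v)-g(q)\ge\ell\xi$. Use one tree, with $n\ell>n+1$.

For a large integer $J$, put

$$\tilde f_\sigma=\frac{\xi\,\mathrm{sign}(f_\sigma)}{\lceil J/|f_\sigma|\rceil},$$

with $\tilde f_\sigma=0$ if $f_\sigma=0$. Then $J\tilde f_\sigma/\xi\to f_\sigma$ as $J\to\infty$.

If $f_\sigma\ne0$, the segment from $q$ to $q+\xi v$ splits into equal pieces of length $|\tilde f_\sigma|$. On at least one piece, $g$ increases by at least $\ell|\tilde f_\sigma|$. Let $q_\sigma$ be the first endpoint of that piece if $f_\sigma>0$, and the last endpoint otherwise. Then

$$G_\sigma=g(q_\sigma+\tilde f_\sigma v)-g(q_\sigma)$$

has the sign of $f_\sigma$, and $|G_\sigma|\ge\ell|\tilde f_\sigma|$. If $f_\sigma=0$, take $q_\sigma=q$, so that $G_\sigma=0$.

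Set $\phi(\sigma,a)=(q_\sigma(a),\tilde f_\sigma v(a))$, and consider $\theta=(1,0)$ and $\theta'=(1,1)$. Let $\Delta$ be the tree's contribution to $h(\theta')-h(\theta)$. Its second coordinate is

$$\Delta_2=\sum_{|\sigma|<n}\sum_a\mu_{\sigma a}\tilde f_\sigma v(a)G_{\sigma a}-\sum_{|\sigma|\le n}\mu_\sigma\tilde f_\sigma^2.$$

The factors $\tilde f_\sigma v(a)$ and $G_{\sigma a}$ have the same sign. By (8),

$$\liminf_{J\to\infty}(J/\xi)^2\Delta_2\ge n\ell-(n+1)>0.$$

Fix $J$ with $\Delta_2>0$. There is a symmetric positive definite $\mathbf C$ with second column $\Delta$, obtained by taking its first diagonal entry large. Add anchors contributing $b_0-\mathbf C\theta$. They make $\Phi$ full rank and give $h(\theta')=h(\theta)$. Choose $b_0$ so that this common value is zero. □

The difference $h(\theta')-h(\theta)$ does not depend on the rewards. If signed rewards are allowed, they can be chosen so that $Q_\theta=\mathcal T_gQ_\theta$ exactly. The features then represent a true solution, and $\theta'$ is still a second TD fixed point. So no analogue of the first bound in (6) holds for all TD fixed points when $L(g)>1$.

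Two fixed points alone do not rule out convergence. The next construction does, by rotating the features from one level of the tree to the next. It borrows the describing-function principle of nonlinear control [Khalil, 2002]: a memoryless nonlinearity cannot shift the phase of a sinusoid, so it cannot undo the rotation.

**Theorem 4.4.** *(Failure of convergence). Suppose $1<L(g)<\infty$. There are a $\mu$-instance with three features, a nonempty open set of initial vectors, and a constant $C_0$ such that, from these vectors and for all step sizes satisfying Assumption 2.3,*

$$\mathbb P(\theta_t\text{ converges})\le C_0\sum_t\alpha_t^2.$$

*Proof.* Write $L=L(g)$. By Rademacher's theorem, $g$ is differentiable almost everywhere, and $L$ is the supremum of the norms of its derivatives. So there are a point of differentiability $q$ and a vector $v$ with $\|v\|_\mu=1$ and $\ell=\nabla g(q)^\top v>1$. Choose a depth $n$, an angle $\omega\in(0,1)$ and an integer $M$ with

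$$n\ell\cos\omega>n+1,\qquad M>16L/\sin\omega. \tag{9}$$

Use $M$ trees. Let $u_{10},\dots,u_{M0}$ be equally spaced unit vectors in the plane, and let $u_{jk}$ be $u_{j0}$ rotated by $k\omega$. For each $k$,

$$\frac1M\sum_ju_{jk}=0,\qquad\frac1M\sum_ju_{jk}u_{jk}^\top=\frac12\mathbf I. \tag{10}$$

At a word $\sigma$ of length $k$ in tree $j$, set $\phi(\sigma,a)=(q(a),f_\sigma v(a)u_{jk})$. Writing $\theta=(1+y,z)\in\mathbb R\times\mathbb R^2$, we have

$$Q_\theta(\sigma,\cdot)=(1+y)q+f_\sigma(u_{jk}^\top z)v.$$

Divide $h$ by $M$, and write $h=(h_y,h_z)$. Add one pair of anchors contributing a constant minus $Ky$ to $h_y$. The constant is chosen so that $h_y=0$ at $(y,z)=(0,0)$, and $K>0$ is fixed below. The anchors and roots make $\Phi$ full rank.

Let $\mathbf R$ be rotation by $-\omega$. The pair leading into $\sigma$ has $z$-feature $f_\sigma\mathbf Ru_{jk}$. Using (8) and (10),

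$$h_z=-\frac{n+1}2z+\mathbf RH, \tag{11}$$

where

$$H=\sum_{k=1}^n\sum_{|\sigma|=k}\mu_\sigma f_\sigma\,\frac1M\sum_ju_{jk}\Big[g\big((1+y)q+f_\sigma(u_{jk}^\top z)v\big)-g\big((1+y)q\big)\Big].$$

*Step 1: every zero of $h$ has $z=0$.* Let $z\ne0$. The component of the average over $j$ perpendicular to $z$ is the average, over $M$ equally spaced angles $\psi$, of

$$\sin\psi\,\Big[g\big((1+y)q+f_\sigma|z|\cos\psi\;v\big)-g\big((1+y)q\big)\Big].$$

This periodic function is odd, so its mean over the circle is zero. It is also $2L|f_\sigma||z|$-Lipschitz. Every angle is within $4/M$ of the nearest sampled angle, so the sampled average has absolute value at most $8L|f_\sigma||z|/M$.

By (8) and (9), the perpendicular component of $H$ is at most $8nL|z|/M<\frac n2|z|\sin\omega$ in absolute value. If $h_z$ were zero, (11) would make it $\frac{n+1}2|z|\sin\omega$. Thus $h_z\ne0$.

*Step 2: a barrier around $z=0$.* Differentiability at $q$, together with (8) and (10), gives $H=\frac{n\ell}2z+o(|y|+|z|)$. By (9) and (11), there are $c,\delta>0$ such that

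$$z^\top h_z\ge c|z|^2\quad\text{whenever }|y|\le|z|\le2\delta.$$

Since $g$ is Lipschitz, there is also $C$ such that, everywhere,

$$|h_z|\le C|z|,\qquad|h_y+Ky|\le C(|y|+|z|).$$

None of $c,\delta,C$ depends on $K$.

Put $F=(y^2+\delta^2)/|z|^2$. On the set $\{1/2\le F\le1\}$ we have $|y|\le|z|$ and

$$\tfrac12|z|^2\,\nabla F^\top h=yh_y-Fz^\top h_z\le-Ky^2+2C|y||z|-Fz^\top h_z.$$

If $|z|\le2\delta$, the right side is at most $(C^2/K-c/2)|z|^2$. If $|z|>2\delta$, then $y^2\ge|z|^2/4$, and it is at most $(3C-K/4)|z|^2$. Fix $K$ large enough that both bounds are negative.

Let $\zeta$ be smooth and nondecreasing, equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Define $\Psi=\zeta(F)$, with $\Psi=1$ when $z=0$. Then $\Psi$ is smooth, $\nabla\Psi^\top h\le0$ everywhere, and $\Psi=1$ at every zero of $h$.

*Step 3: noise rarely crosses the barrier.* As a function of $(\delta,y,z)\ne0$, $\Psi$ is smooth and homogeneous of degree zero. For our fixed $\delta$, its Hessian in $\theta$ is therefore $O((1+|\theta|)^{-2})$. The update satisfies $|\theta_{t+1}-\theta_t|\le C_1\alpha_t(1+|\theta_t|)$ for some $C_1$.

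When $C_1\alpha_t\le1/2$, we have $1+|\theta|\ge(1+|\theta_t|)/2$ along the step. Taylor's theorem then gives

$$\mathbb E[\Psi(\theta_{t+1})\mid\mathcal F_t]\le\Psi(\theta_t)+C_0\alpha_t^2.$$

For larger steps this holds as soon as $C_0\ge4C_1^2$, because $0\le\Psi\le1$. From any start in the open set $\{F<1/2\}$, it follows that $\mathbb E\Psi(\theta_t)\le C_0\sum_k\alpha_k^2$ for all $t$.

On the event that $\theta_t$ converges, (F2) shows that $\sum_t\alpha_th(\theta_t)$ converges almost surely. Since $h$ is continuous and $\sum_t\alpha_t=\infty$, the limit of $\theta_t$ is a zero of $h$. Hence $\Psi(\theta_t)\to1$ on this event, and Fatou's lemma completes the proof. □

Scaling down the step sizes therefore makes failure as likely as desired.

### 4.3 CHARACTERIZATION AND OPTIMALITY

**Theorem 4.5.** *(The safe backups and their greatest conservative element). Fix a positive distribution $\mu$.*

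*(i) For a maximum-norm contraction $g$, the following are equivalent:*

* *(a) $L(g)\le1$;*
* *(b) $g$ is safe for $\mu$;*
* *(c) no $\mu$-instance has two TD fixed points;*
* *(d) in every $\mu$-instance, for every initial vector and all step sizes satisfying Assumption 2.3, the iterates almost surely have a finite limit, possibly random.*

*(ii) The backup $g_1$ is safe and conservative. Every safe conservative function $g$, with no regularity assumed, satisfies $g\le g_1$.*

*(iii) In any MDP, suppose each state uses a conservative backup that is safe for its behavior distribution. Then every solution of $Q=\mathcal T_gQ$ satisfies $Q\le Q_1$.*

*Proof.* Theorem 4.2 shows that (a) implies (b), which implies (c) and (d). Theorem 4.3 shows that (c) implies (a). A maximum-norm contraction has $L(g)<\infty$, so Theorem 4.4 with small step sizes shows that (d) implies (a).

For (ii), Lemma 3.1 and Theorem 4.2 give the claims about $g_1$. Any safe function has $L(g)\le1$ by Theorem 4.3, so Lemma 3.1 gives $g\le g_1$.

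For (iii), we have $Q=\mathcal T_gQ\le\mathcal T_1Q$, and (F1) applies. □

With nonnegative rewards, $Q_1\le Q^*$. Among safe conservative backups, $g_1$ therefore has the smallest tabular bias in every MDP and at every state-action pair simultaneously.

It remains to explain why the behavior is fixed. Value-dependent exploration can keep the iterates bounded [Meyn, 2024], but particular rules are known to admit several fixed points [Mehta and Meyn, 2026]. In fact every such rule does, whatever the backup.

**Proposition 4.6.** *Suppose the behavior at $s$ is $\mu_{Q_\theta(s,\cdot)}$, where $q\mapsto\mu_q$ is a nonconstant map into positive distributions. Compute $h(\theta)$ under the stationary distribution of this policy. For every backup, some instance with two features and nonnegative rewards has two zeros of $h$.*

*Proof.* Choose $q,q'$ with $\mu_q\ne\mu_{q'}$, and give a hub $o$ the features $(q(a),q'(a))$. Each action $a$ leads uniformly to the hub or to one of four anchors of its own, with features $\pm(1,0)$ and $\pm(0,1)$. The anchor rewards add

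$$c_\theta\sum_a\mu_{Q_\theta(o,\cdot)}(a)\,b_a$$

to $h(\theta)$. Here $c_\theta>0$ does not depend on the rewards, and the vectors $b_a\in\mathbb R^2$ can be chosen freely. Distinct probability vectors are linearly independent. So the $b_a$ can be chosen to make $h$ vanish at both $(1,0)$ and $(0,1)$. □

## 5 CASE STUDIES

We examine what Theorem 4.5 says about familiar backups, and how much value the optimal backup retains. All statements in this section are exact calculations.

### 5.1 ABOUT STABILITY OF FAMILIAR BACKUPS

For Lipschitz $g$, $L(g)$ is the essential supremum of $\|\nabla g/\mu\|_\mu$. For plain, clipped and soft Q-learning, each nonzero gradient is $\gamma$ times a probability vector. These vectors reach or approach every vertex of the simplex, so $L=\gamma/\sqrt{\mu_{\min}}$. Neither clipping nor a higher temperature changes the threshold.

A restricted maximum has $L=\gamma\sup_{\pi\in\mathcal P}\|\rho\|_\mu$. The largest neighborhood that makes the suggestion of Melo et al. [2008] safe under a fixed behavior is therefore exactly the ball $\chi^2(\pi\|\mu)\le\gamma^{-2}-1$.

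Under uniform behavior, greedy MRetrace is Q-learning with discount $\gamma/|A|$, so $L=\gamma/\sqrt{|A|}<1$. Together with Proposition 2.4, this completes Table 1.

As a further example, let $g$ be $\gamma$ times the $\tau$-expectile of $q$ under $\mu$, the quantity estimated in implicit Q-learning [Kostrikov et al., 2022]. Almost everywhere its gradient is $\gamma\mu c/Z$. Here $c(a)=\tau$ above the expectile, $c(a)=1-\tau$ below it, and $Z=\sum_a\mu(a)c(a)$. Since $c^2=c-\tau(1-\tau)$,

$$\|\nabla g/\mu\|_\mu^2=\gamma^2\Big(\frac1Z-\frac{\tau(1-\tau)}{Z^2}\Big)\le\frac{\gamma^2}{4\tau(1-\tau)}.$$

Equality holds when the upper actions have mass $1-\tau$. With ten equally likely actions and $\tau=0.9$, the exact expectile backup is thus safe if and only if $\gamma\le0.6$.

### 5.2 ABOUT THE VALUE RETAINED

Consider a corridor with uniform behavior, in which one action advances and all others end the episode without reward. Suppose that a reward of 1 requires $n$ further correct actions after the current one, and that $\gamma^2|A|\ge1$. The tabular value of advancing is as follows.

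| Expected Sarsa for $\mu$ | greedy MRetrace | RMS-MRetrace, $\beta=1$ | Q-learning |
|---|---|---|---|
| $\gamma^n\lvert A\rvert^{-n}$ | $\gamma^n\lvert A\rvert^{-n}$ | $\lvert A\rvert^{-n/2}$ | $\gamma^n$ |

The third entry follows from (4), where the largest weight on a single action is $\min\{\gamma,|A|^{-1/2}\}$. MRetrace retains the behavior's discounted probability of success. RMS-MRetrace retains the square root of the undiscounted probability, and by Theorem 4.5 no safe conservative backup retains more.

## 6 CONCLUSIONS AND FUTURE WORK

We determined which maximum-norm contractions converge with all linear features, and found the greatest conservative one. The idea of giving up discount for stability turns out to be optimal in this class, once the damping uses the root mean square of the importance ratio and the target is optimized together with it.

The characterization concerns one-step updates with a single weight vector and unweighted behavior data. Open directions include: (i) the corresponding optimum for multi-step returns or several coupled weight vectors, as in TD-MRetrace; (ii) an empirical study of RMS-MRetrace when the behavior policy is replaced between phases of learning.
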